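# On the Number of Gaussian Components Needed for Optimal Bayesian Wavelet Estimation

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** In the white noise model, we study priors that do not depend on the noise level $n^{-1/2}$ and mix a point mass at zero with at most $K$ normal distributions on each resolution level. The weights, means and variances may be random and arbitrarily dependent. Over Besov balls $b^s_{p,q}$ with $1\le p<2$ and $s>1/p-1/2$, the best rate of the posterior mean is exactly $(\ell_K(n)/n)^{2s/(2s+1)}$, where $\ell_K$ is the $K$-fold iterated logarithm. The lower bound holds along a sequence of noise levels, and one prior attains the rate on all these balls. The minimax rate is attainable if and only if level $j$ is allowed at least $\log^*2^j-O(1)$ components. The same conclusions hold for the posterior median when the components are centred and the levels independent. For independent coefficients with a common centred mixture on each level, the Bayes Factor estimator has the same best rate for fixed $K$ if $p<(2s+2)/(2s+1)$, whereas one component suffices for the minimax rate if $p>(2s+2)/(2s+1)$.

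*Key words:* Bayes Factor, Besov spaces, iterated logarithm, lower bounds, normal mixtures, posterior mean, posterior median, wavelets

## 1. Introduction

Suppose that a function $f$ on $[0,1]$ is observed in the white noise model
$$dY(t)=f(t)\,dt+n^{-1/2}dW(t).\tag{1}$$
Over a Besov ball of smoothness $s$, the minimax mean squared error is of order $n^{-2s/(2s+1)}$. When the integrability index $p$ is below 2, linear estimators miss this rate by a power of $n$ (Donoho & Johnstone, 1998). A convenient source of non-linear estimators is a prior under which each wavelet coefficient follows a finite mixture of normal distributions (Chipman *et al.*, 1997; Abramovich *et al.*, 1998; Crouse *et al.*, 1998).

Abramovich, Amato & Angelini (2004) analysed the mixture of a point mass and one normal distribution, with weights and variances that decay geometrically across levels. For $p<2$ and their choice of hyperparameters, the posterior mean and median achieve only the linear rate. The Bayes Factor estimator is minimax up to a logarithm when $p\ge(2s+2)/(2s+1)$. They point to heavier tails, such as the double exponential, as the remedy. Since the double exponential is a mixture of infinitely many normal distributions, two questions arise. How far can one normal component be pushed, and how many are really needed?

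Much later work concerns the tails of the prior. Johnstone & Silverman (2005) obtained exact adaptive rates from heavy-tailed empirical Bayes rules. Pensky (2006) and Pensky & Sapatinas (2007) compared many combinations of prior and error distributions. Recent results on heavy tails are given by Agapiou & Castillo (2024) and Agapiou *et al.* (2026). On the negative side, Castillo & van der Vaart (2012) showed that a normal slab overshrinks large sparse signals, and Agapiou & Wang (2024) showed that Gaussian priors are confined to linear rates.

There are also positive results for normal components. Autin *et al.* (2006) showed that one component of large variance performs like a heavy-tailed one at rates containing a logarithm. Abramovich *et al.* (2010) obtained exact rates from a testing rule with a normal slab. In both papers the prior changes with the noise level. The prior of Gao & Zhou (2016) is fixed and has one random variance per level, and it gives exact adaptive rates for $p\ge2$.

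We answer the two questions for fixed priors. For $p<2$, the posterior mean loses a factor $\log n$ in sample size with one component, $\log\log n$ with two, $\log\log\log n$ with three, and so on. Each of these rates is attained, and no hyperprior or dependence structure improves it. In particular, no fixed number of components gives the minimax rate.

Section 2 defines the priors and estimators. Section 3 states the results, and section 4 discusses their scope. The appendix contains the proofs.

## 2. The model

### 2.1. Wavelet coefficients and Besov balls

In a sufficiently regular orthonormal wavelet basis, (1) becomes
$$Y_{jk}=w_{jk}+n^{-1/2}z_{jk},\qquad j\ge0,\quad 0\le k<2^j,$$
with independent standard normal $z_{jk}$. We omit the single scaling coefficient. The parameter $n\ge1$ is real throughout.

Fix $1\le p,q\le\infty$, $s>\max(0,1/p-1/2)$ and $R>0$, and put
$$s'=s+\frac12-\frac1p,\qquad \kappa=\frac1{2s+1},\qquad \nu=1-\kappa,\qquad p_0=1+\kappa=\frac{2s+2}{2s+1}.$$
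The condition on $s$ gives $2\kappa<\min(p,2)$. The Besov ball $b^s_{p,q}(R)$ consists of the $w$ for which the sequence $2^{js'}\|w_j\|_p$, $j\ge0$, has $l_q$-norm at most $R$. It is bounded in $l_2$. The maximal risk of an estimator $w^*$ is
$$\mathcal R_n(w^*)=\sup_{w\in b^s_{p,q}(R)}E\|w^*-w\|_2^2,$$
and the minimax rate is $n^{-\nu}$.

For $x\ge1$, let $\ell_0(x)=x$ and $\ell_{i+1}(x)=\max\{1,\log\ell_i(x)\}$. Let $\log^*x$ be the least $i$ with $\ell_i(x)=1$.

### 2.2. Prior model

All priors are probability measures on $l_2$ that do not depend on $n$. Given positive integers $K_j$, we say that a prior has *order* $(K_j)$ if it can be represented as
$$w_{jk}=\mu_{jk}+\sigma_{jk}\xi_{jk}.\tag{2}$$
Here the $\xi_{jk}$ are independent standard normal variables, independent of the random array $(\mu_{jk},\sigma_{jk})$, and $\sigma_{jk}\ge0$. Almost surely, the pairs $(\mu_{jk},\sigma_{jk})$ on level $j$ must take at most $K_j$ distinct values other than $(0,0)$. The law of the array is otherwise arbitrary. Order $K$ means that $K_j=K$ for all $j$. We write
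$$L_j=\ell_{K_j}(2^j).$$

The prior is *levelwise* if all $\mu_{jk}=0$ and the vectors $(\sigma_{jk})_k$ are independent across $j$. It is *termwise* if the coefficients are independent and
$$w_{jk}\sim\pi_{j0}\delta(0)+\sum_{i=1}^{K_j}\pi_{ji}N(0,\tau_{ji}^2),\tag{3}$$
with deterministic weights and $\tau_{ji}>0$. Termwise priors are levelwise. The priors of Abramovich *et al.* (2004) are termwise of order one, and the wavelet prior of Gao & Zhou (2016) is levelwise of order one. Hidden Markov trees with $K$ normal states have order $K$.

Our upper bounds use the following levelwise prior $\Pi^*$. For a set $S_j$ of positions on level $j$, let $\mathrm{pen}(S_j)=|S_j|\log(e2^j/|S_j|)$, with $\mathrm{pen}(\emptyset)=0$. Make the following draws independently:

1. a set $S_j$, with probability proportional to $\exp\{-24\,\mathrm{pen}(S_j)\}$;
2. variances $\tau^2_{j1},\dots,\tau^2_{jK_j}$, each equal to $2^m$ with probability $2^{-|m|}/3$, $m\in\mathbb Z$;
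3. for each $k$, a label in $\{1,\dots,K_j\}$, equal to $i$ with probability proportional to $2^{-i}$.

Set $\sigma_{jk}=\tau_{ji}$ if $k\in S_j$ and $k$ has label $i$. Set $\sigma_{jk}=0$ if $k\notin S_j$.

The prior $\Pi^*$ depends only on $(K_j)$. Since $\binom dm\le(ed/m)^m$,
$$\sum_{S_j\ne\emptyset}e^{-2\,\mathrm{pen}(S_j)}\le\sum_{m=1}^{2^j}\Big(\frac m{e2^j}\Big)^m\le2^{-j}\sum_{m\ge1}me^{-m}\le2^{-j}.\tag{4}$$
By the Borel–Cantelli lemma, its realizations have finitely many non-zero coefficients and so lie in every Besov sequence space. Thus $\Pi^*$ meets the requirement of Zhao (2000) and Abramovich *et al.* (2004) that the prior live on the assumed space.

### 2.3. Bayesian wavelet estimators

We consider the posterior mean, the posterior median and the Bayes Factor estimator of Vidakovic (1998):
$$\hat w_{jk}=E(w_{jk}\mid Y),\qquad\tilde w_{jk}=\mathrm{Med}(w_{jk}\mid Y),\qquad\check w_{jk}=Y_{jk}\,I\{P(w_{jk}=0\mid Y)<\tfrac12\}.$$
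Each coordinate has a posterior with finite moments, so no moment condition on the prior is needed.

Under (3), $\check w$ is a hard thresholding rule. With $y=\sqrt nY_{jk}$, the coefficient is set to zero, or *killed*, when
$$\sum_{i\ge1}\pi_{ji}\,g(n\tau_{ji}^2,y)\le\pi_{j0},\qquad\text{where}\quad g(x,y)=\frac1{\sqrt{1+x}}\exp\Big\{\frac{xy^2}{2(1+x)}\Big\}.\tag{5}$$

## 3. Main results

**Theorem 1 (upper bounds).** *Let $w^*$ be any of $\hat w$, $\tilde w$ and $\check w$ under the prior $\Pi^*$ of order $(K_j)$.*

1. *If $p\ge2$, then $\mathcal R_n(w^*)=O(n^{-\nu})$.*
2. *If $1\le p<2$, then $\mathcal R_n(w^*)=O\{(\bar L_n/n)^\nu\}$, where $\bar L_n=\max\{L_j:2^{js'}\le n\}$.*

The first part recovers the rate of Gao & Zhou (2016) and shows that nothing is sacrificed for $p\ge2$. The next theorem shows that the loss in the second part is unavoidable.

**Theorem 2 (lower bounds).** *Let $1\le p<2$, and take any prior of order $(K_j)$. Suppose that one of the following holds:*

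1. *$w^*=\hat w$;*
2. *$w^*=\tilde w$ and the prior is levelwise;*
3. *$w^*=\check w$, the prior is termwise and $p<p_0$.*

*Put $N_j=L_j2^{(2s+1)j}$. There are $c,L^\circ>0$, depending only on $s,p,R$, such that for every $n_0\ge1$ and all sufficiently large $j$ with $L_j\ge L^\circ$,*
$$\sup_{n_0\le n\le N_j}n^\nu\,\mathcal R_n(w^*)\ge cL_j^\nu.$$

The constants do not depend on the number of components. We can therefore treat both a fixed and a growing number.

**Corollary 1.** *Let $1\le p<2$ and $K\ge1$. Under $\Pi^*$ of order $K$, all three estimators satisfy*
$$\mathcal R_n(w^*)=O\Big\{\Big(\frac{\ell_K(n)}n\Big)^{2s/(2s+1)}\Big\}.$$
*For every prior of order $K$, in each case of theorem 2,*
$$\limsup_{n\to\infty}\Big(\frac n{\ell_K(n)}\Big)^{2s/(2s+1)}\mathcal R_n(w^*)>0.$$

Taking $K=1$ settles how far the results of Abramovich *et al.* (2004) for the posterior mean can be improved when $p<2$. With a suitable hyperprior, a point mass and one normal component give $(\log n/n)^\nu$, which is polynomially faster than the linear rate. No choice of hyperparameters or hyperprior gives a better rate.

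**Corollary 2.** *Let $1\le p<2$. There is a prior of order $(K_j)$ whose posterior mean satisfies $\mathcal R_n(\hat w)=O(n^{-\nu})$ if and only if*
$$\sup_j\,(\log^*2^j-K_j)<\infty.$$
*The same is true of the posterior median among levelwise priors. When the condition holds, all three estimators under $\Pi^*$ attain the minimax rate on every ball of section 2.1.*

For the Bayes Factor, the lower bound is also sharp within the termwise class, and $p_0$ cannot be replaced by a larger number.

**Theorem 3.**

1. *If $p>p_0$, the termwise prior of order one with $\pi_{j1}=1/3$ and $\tau_{j1}^2=2^{-(2s+1)j}$ gives $\mathcal R_n(\check w)=O(n^{-\nu})$.*
2. *If $1\le p<2$ and $K\ge1$, there is a termwise prior of order $K$, depending on $s$ and $p$, with $\mathcal R_n(\check w)=O\{(\ell_K(n)/n)^\nu\}$.*

Abramovich *et al.* (2004) found $p_0$ by optimizing a risk bound over a parametric family. Theorems 2 and 3 show that it is the boundary for exact rate optimality of the Bayes Factor over all termwise priors of any fixed order. The prior in part 1 is the case $\alpha=2s+1$, $\beta=0$ of their family, so the logarithmic lower bound in their theorem 4 must exclude $\beta=0$.

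## 4. Discussion and concluding remarks

The iterated logarithms have a simple informal explanation. Measure coefficients in units of the noise level. A component of large variance $v$ lowers the log marginal likelihood by about $\frac12\log v$ for each coefficient assigned to it, and it cannot accommodate coefficients far beyond $\sqrt v$. In an $l_p$-ball, the proportion of coefficients of size $a$ is polynomially small in $a$. They can therefore afford a component whose variance is exponential in a power of $a$, but no larger. Each component thus covers one exponential step in size. For $p<2$, the sizes that matter run from a constant to a power of $n$, and after $K$ steps a range of order $\ell_K(n)$ remains.

The lower bounds compare one prior across noise levels. They do not apply to priors that change with $n$ or to plug-in empirical Bayes rules, and they do not bound the risk at every $n$. We make no claim for the median or the Bayes Factor beyond the classes in theorem 2. The best termwise rate of the Bayes Factor at $p=p_0$ is also left open.

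Finally, $\log^*2^j\le3$ for $j\le21$, and $\log^*2^j\le4$ for $j\le5\times10^6$. Although no fixed number of components is minimax, a minimax prior needs very few on any level met in practice.

## Appendix

The letters $c$ and $C$ denote positive constants that may change from line to line. We write $w$ for the true sequence and $\omega$ for a draw from the prior $\Pi$. Put
$$\mathcal E_n(\omega)=\exp\Big\{\sqrt n\langle z,\omega-w\rangle-\frac n2\|\omega-w\|_2^2\Big\},\qquad Z_n=\int\mathcal E_n\,d\Pi,\qquad D_n(w)=-E\log Z_n.$$
The posterior is $\mathcal E_n\,d\Pi/Z_n$. The quantity $D_n(w)$ is the Kullback–Leibler divergence between the true law of $Y$ and its marginal law under $\Pi$.

### Appendix A1: Auxiliary lemmas

The first lemma is a form of the mismatched estimation formula of Verdú (2010) and Weissman (2010). We give a proof because we assume no prior moments.

**Lemma 1.** *For any prior on $l_2$ and any $n_0$, the function $D_{n_0}$ is bounded on bounded subsets of $l_2$. If $\hat w^{(t)}$ is the posterior mean at noise level $t^{-1/2}$, then for $n\ge n_0$,*
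$$D_n(w)\le D_{n_0}(w)+\frac12\int_{n_0}^nE\|\hat w^{(t)}-w\|_2^2\,dt.$$

*Proof.* Choose $m$ with $\Pi(\|\omega\|_2\le m)\ge1/2$. Restricting the integral to this set and using Jensen's inequality gives $D_{n_0}(w)\le\log2+n_0(m+\|w\|_2)^2/2$.

Realize the data as $Y^{(t)}=w+W_t/t$, where the coordinates of $W$ are independent Brownian motions. Let $Z^m_t$ and $H^m_t$ be the $\Pi$-integrals of $\mathcal E_t(\omega)$ and $(\omega-w)\mathcal E_t(\omega)$ over $\{\|\omega\|_2\le m\}$. Itô's formula and the stochastic Fubini theorem give $dZ_t^m=\langle H_t^m,dW_t\rangle$.

As $m\to\infty$, $Z^m_n\to Z_n$ in $L^1$. By Doob's inequality, the continuous martingales $Z^m$ converge to $Z$ uniformly on $[0,n]$ in probability. The quadratic variations of their differences therefore tend to zero, so $H^m$ converges in probability in $L^2([0,n];l_2)$. Its coordinatewise limit is $Z_t(\hat w^{(t)}-w)$. Since $Z$ is positive,
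$$d\log Z_t=\langle\hat w^{(t)}-w,dW_t\rangle-\tfrac12\|\hat w^{(t)}-w\|_2^2\,dt.$$
If the integral in the lemma is finite, the stochastic integral over $[n_0,n]$ has mean zero and the claim follows. Otherwise there is nothing to prove. ∎

The next lemma follows the line of the complexity arguments of Birgé & Massart (2001) and Gao *et al.* (2020).

**Lemma 2.** *Under $\Pi^*$, each of the three estimators satisfies $nE\|w^*-w\|_2^2\le8\{D_n(w)+19\}$ for all $w\in l_2$.*

*Proof.* Let $S=(S_j)$ be the support of $\omega$, and let $\mathrm{pen}(S)=\sum_j\mathrm{pen}(S_j)\ge|S|$. By (4), with $S$ ranging over finite sets,
$$e^{-24\,\mathrm{pen}(S)-2}\le P(S)\le e^{-24\,\mathrm{pen}(S)},\qquad\sum_Se^{-2\,\mathrm{pen}(S)}\le e^2.\tag{6}$$

Put $F(\omega)=n\|\omega-w\|_2^2/4+\sum_{(j,k)\in S}z_{jk}^2$. The squared errors of $\hat w_{jk}$, of $\tilde w_{jk}$ and of a killed $\check w_{jk}$ are each at most $2E\{(\omega_{jk}-w_{jk})^2\mid Y\}$. A retained $\check w_{jk}$ has squared error at most $2n^{-1}z_{jk}^2P(\omega_{jk}\ne0\mid Y)$. Hence $n\|w^*-w\|_2^2\le8E(F\mid Y)$.

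Let $\chi_S$ be the norm of the projection of $z$ on the span of $w$ and the coordinate vectors in $S$. Then
$$\sqrt n\langle z,\omega-w\rangle\le\chi_S^2+n\|\omega-w\|_2^2/4,$$
so $e^F\mathcal E_n\le e^{2\chi_S^2}$. By Jensen's inequality,
$$E(F\mid Y)\le\log\sum_SP(S)e^{2\chi_S^2}-\log Z_n.$$
Now $Ee^{\chi_S^2/4}\le2^{(|S|+1)/2}\le\sqrt2\,e^{\mathrm{pen}(S)}$. Subadditivity of $x^{1/8}$, Jensen's inequality and (6) bound the expectation of the first term by
$$8\log\sum_SP(S)^{1/8}Ee^{\chi_S^2/4}\le8\log(\sqrt2\,e^2)<19.\qquad∎$$

The third lemma constructs a signal with $K_j+1$ widely separated magnitudes. Any $K_j$ components must fit one of them badly.

**Lemma 3.** *Let $1\le p<2$. There are $c_1,L^\circ>0$, depending only on $p$ and $R$, with the following property. If $L_j\ge L^\circ$, there is $w^j\in b^s_{p,q}(R)$, vanishing outside level $j$, such that*
$$D_{N_j}(w^j)\ge c_12^jL_j$$
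*for every prior of order $(K_j)$.*

*Proof.* Write $d=2^j$, $K=K_j$, $L=L_j$, $N=N_j$ and $\gamma=(2-p)/8$. We take $L$ large, with a threshold that does not depend on $K$. Define
$$x_0=L,\qquad x_{i+1}=e^{x_i}.\tag{7}$$
Then $x_K=d$ and $x_{i+1}\ge2x_i$.

*The signal.* Put
$$a_0=R\sqrt L,\quad m_0=d/2,\qquad a_i=x_i^{1/2+\gamma},\quad m_i=\lceil dx_i^{\gamma-1}\rceil\quad(1\le i\le K).$$
Since $\gamma-1+p(1/2+\gamma)\le-\gamma$,
$$\sum_{i\ge1}m_i\le\sum_{i\ge1}m_ia_i^p\le2d\sum_{i\ge1}x_i^{-\gamma}\le d/2.$$
Choose disjoint groups of $m_0,\dots,m_K$ positions on level $j$. Let $\sqrt Nw^j$ equal $a_i$ on group $i$ and zero elsewhere. Then $\sum_im_ia_i^p\le d(R\sqrt L)^p$, which says that $w^j\in b^s_{p,q}(R)$. Also $m_ix_i\ge dL/2$ for every $i$, because $x_1^\gamma\ge L$.

*An empty window.* Fix any realization of the array in (2). Call $\varrho=\sqrt N\max(|\mu_{jk}|,\sigma_{jk})$ the size of a pair. Level $j$ has at most $K$ positive sizes, so one of the $K+1$ windows
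$$J_0=(0,x_1^\gamma),\qquad J_i=[x_i^\gamma,x_{i+1}^\gamma)\quad(1\le i\le K)\tag{8}$$
contains none. Let it be $J_i$.

Write $b=\sqrt N\mu_{jk}$ and $v=N\sigma_{jk}^2$. Given the array, the variables $y_k=\sqrt NY_{jk}$ are independent under the prior model, with densities $(2\pi)^{-1/2}e^{-Q_k/2}$, where
$$Q_k=\log(1+v)+\frac{(y_k-b)^2}{1+v}\ge0.$$
Suppose that $k$ is in group $i$ and $|y_k-a_i|\le1$. There are three cases.

- If $\varrho$ lies below $J_i$ and $i=0$, then $b=v=0$ and $Q_k\ge R^2L/4$.
- If $\varrho$ lies below $J_i$ and $i\ge1$, then $Q_k\ge(a_i/2)^2/(2x_i^{2\gamma})=x_i/8$.
- If $\varrho$ lies above $J_i$, then $\varrho\ge e^{\gamma x_i}\ge2(a_i+1)$. When $1+v\ge\varrho$, we get $Q_k\ge\gamma x_i$. Otherwise $|b|=\varrho$, and $Q_k\ge\varrho/4\ge\gamma x_i/4$.

In all cases $Q_k\ge c_0x_i$, with $c_0=\min(R^2,\gamma)/4$.

*The divergence.* Let $\Omega$ be the event that, in every group $i$, at least half of the $y_k$ lie within 1 of $a_i$. Under $w^j$, each does so with probability above $2/3$. Chebyshev's inequality gives
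$$P(\Omega^c)\le\sum_i9/m_i\le Cd^{-\gamma}\le1/2.$$
On $\Omega$, the sum of $Q_k$ over the groups is at least $c_0dL/4$ for every realization of the array. The marginal density of these $m=\sum_im_i\le d$ observations is therefore at most
$$(2\pi)^{-m/2}\exp\{-c_0dL\,I(\Omega)/8\}.$$
Their true log density has mean $-(m/2)\log(2\pi e)$. Discarding observations cannot increase the divergence, so
$$D_N(w^j)\ge c_0dL/16-d/2\ge c_0dL/32.\qquad∎$$

The fourth lemma transfers lower bounds from the mean to the median.

**Lemma 4.** *Let $y=\theta+z$ with $z\sim N(0,1)$. Let $\hat\theta(y)$ and $\tilde\theta(y)$ be the posterior mean and median under a mixture $G$ of centred, possibly degenerate, normal distributions. There is an absolute constant $C$ such that, for all $\theta$ and all $T\ge1$,*
$$E(\hat\theta-\theta)^2\le C\{e^{T^2}E(\tilde\theta-\theta)^2+|\theta|+T^{-4}\}.$$

*Proof.* By symmetry, assume $\theta\ge0$. Put $r=E(\tilde\theta-\theta)^2$. The posterior is a mixture of laws $N(by,b)$ with $0\le b<1$, so both estimates lie between $0$ and $y$.

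The function $\Lambda(y)=\log\int e^{xy-x^2/2}G(dx)$ is even and convex, and $\Lambda'=\hat\theta$. The posterior mean of $e^{hx}$ is $e^{\Lambda(y+h)-\Lambda(y)}$. Therefore
$$\Lambda(y+h)-\Lambda(y)\ge h\tilde\theta(y)-\log2\qquad\text{for all real }h.\tag{9}$$

Take $h=(1+\theta)^{-1/2}$. By (9) and convexity, $\hat\theta(y)\ge\tilde\theta(y-h)-1/h$. Also $\hat\theta(y)\le\theta+|z|$. A change of measure gives
$$E\{\tilde\theta(y-h)-\theta\}^2=E\big[\{\tilde\theta(y)-\theta\}^2e^{-hz-h^2/2}\big].$$
The event $z\ge-1/h$ contributes at most $er$. On its complement $z^2>1+\theta$, so $|\tilde\theta(y)-\theta|\le3z^2$ and the contribution is at most $9Ez^4e^{|z|}$. Thus
$$E(\hat\theta-\theta)^2\le C(r+\theta+1).$$
This proves the lemma unless $\theta<1/4$, $T>4$ and $r<e^{-T^2}$.

In that remaining case, put $U=\min(T,1/\theta)$. The density of $y$ on $[U,U+1]$ is at least $\phi(T+1)$, where $\phi$ is the standard normal density. Hence some $y_0$ in this interval satisfies
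$$\tilde\theta(y_0)\le\theta+\{r/\phi(T+1)\}^{1/2}\le C/U.$$
Using (9) with $y=y_0$ and $h=-y_0$ gives $\Lambda(U)-\Lambda(0)\le\Lambda(y_0)-\Lambda(0)\le C$.

By symmetry of $G$, we have $H(y):=e^{\Lambda(y)-\Lambda(0)}=1+\sum_{l\ge1}h_ly^{2l}$ with $h_l\ge0$. Hence $h_l\le CU^{-2l}$. For $|y|\le U/2$, it follows that $|\hat\theta(y)|\le|H'(y)|\le C|y|/U^2$. For $|y|>U/2$, we have $|\hat\theta(y)|\le|y|\le4|y|^3/U^2$. Consequently
$$E(\hat\theta-\theta)^2\le C(U^{-4}+\theta^2)\le C(T^{-4}+\theta).\qquad∎$$

We also need two standard facts about the hard thresholding risk $r(\lambda,\theta)=E\{yI(|y|>\lambda)-\theta\}^2$:
$$r(\lambda,\theta)\le C\{\min(\theta^2,1+\lambda^2)+e^{-\lambda^2/16}\},\tag{10}$$
$$r(\lambda,\theta)\ge\theta^2/3\qquad\text{if }1\le\theta\le\lambda.\tag{11}$$
For (10), combine $r(\lambda,\theta)\le2(1+\lambda^2)$ with the bound $r(\lambda,\theta)\le\theta^2+Ez^2I(|z|>\lambda/2)$, valid for $|\theta|\le\lambda/2$. For (11), note that $P(|y|\le\lambda)\ge P(-1\le z\le0)>1/3$.

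### Appendix A2: Proofs of the main results

#### Proof of theorem 1

By lemma 2, it suffices to bound $D_n(w)$. Let $n\ge\max(2,R^2)$, $\theta=\sqrt nw$ and $\eta_j=R\sqrt n\,2^{-j(s+1/2)}$. For $p\le2$,
$$\sum_k|\theta_{jk}|^p\le2^j\eta_j^p.\tag{12}$$
By Hölder's inequality, the case $p>2$ reduces to $p=2$.

We use a resolvability bound (cf. Barron, 1998). Let $\mathcal H$ be a prior event that fixes a finite support $S$, the labels on $S$, and finitely many variances, including all those in use. Put $v_{jk}=n\sigma_{jk}^2$ on this event. The marginal law of $Y$ dominates $P(\mathcal H)$ times its conditional law given $\mathcal H$, so
$$D_n(w)\le-\log P(\mathcal H)+\frac12\sum_{j,k}\Big\{\log(1+v_{jk})+\frac{\theta_{jk}^2}{1+v_{jk}}\Big\}.\tag{13}$$
By (6), the support contributes at most $24\,\mathrm{pen}(S)+2$ to the first term. A label $i$ contributes at most $i\log2$.

*1. The case $p<2$.* Put $L=\bar L_n$, $\zeta_j=\eta_j/\sqrt L$ and $B_j=2^j\min(1,\zeta_j^p)$. Choose $S_j=\{k:\theta_{jk}^2>L\}$. By (12),
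$$|S_j|\le B_j,\qquad\sum_{k\notin S_j}\theta_{jk}^2\le LB_j,\qquad\mathrm{pen}(S_j)\le B_j(1+2|\log\zeta_j|).$$

Consider a level with $S_j\ne\emptyset$. Then $2^{js'}\le R\sqrt n\le n$, so $L_j\le L$ and $j=O(\log n)$. Let
$$K=\min\{K_j,\max(1,\log^*2^j)\},\qquad x_i=\ell_{K-i}(2^j)\quad(0\le i\le K).$$
Then $x_0=L_j$, $x_K=2^j$ and $\log x_i\le x_{i-1}$. Also $x_i\ge i$, since $x_i=e^{x_{i-1}}$ for $i\ge2$.

With $\bar\eta=\max(1,\eta_j)$, fix $\tau_{ji}^2$ for $1\le i\le K$ to be the power of two such that
$$\bar\eta^2x_i^2\le n\tau_{ji}^2<2\bar\eta^2x_i^2.$$
Over all levels, these choices contribute $O(\log^3n)$ to (13). Give $k\in S_j$ the least label $i\ge1$ with $|\theta_{jk}|\le\bar\eta x_i$. Such a label exists by (12).

The label and the summand of this coefficient in (13) together contribute at most $C(\log\bar\eta+x_{i-1})$. Here $\log\bar\eta\le L+|\log\zeta_j|$. If $i=1$, then $x_{i-1}\le L$. If $i\ge2$, then $x_{i-1}\le(|\theta_{jk}|/\bar\eta)^p$, and by (12) these quantities sum over $k$ to at most $2^j\min(1,\eta_j^p)\le LB_j$.

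Apart from the variances, each level therefore contributes at most
$$CLB_j(1+|\log\zeta_j|).\tag{14}$$
Since $2^j=(R^2n/L)^\kappa\zeta_j^{-2\kappa}$, we obtain
$$D_n(w)\le CL^\nu n^\kappa\sum_j\zeta_j^{-2\kappa}\min(1,\zeta_j^p)(1+|\log\zeta_j|)+O(\log^3n).$$
The $\zeta_j$ form a geometric sequence of fixed ratio, and $0<2\kappa<p$. The sum is thus bounded uniformly in $n$, and lemma 2 gives the result.

*2. The case $p=2$.* Take $L=1$. If $\eta_j<1$, let $S_j$ be empty. Otherwise let $S_j$ be the whole level, use label 1 throughout, and choose $n\tau_{j1}^2\in[\eta_j^2,2\eta_j^2)$. By (12), the bound (14) holds again, and the same summation applies. ∎

#### Proof of theorem 2

Write $d=2^j$, $K=K_j$, $L=L_j$ and $N=N_j$, so that $N^\kappa=dL^\kappa$. Let $M$ be the supremum in the theorem, which we may assume finite. Let $C_0$ bound $D_{n_0}$ on the Besov ball. It does not depend on $j$.

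*1. Posterior mean.* Lemmas 1 and 3 give
$$c_1dL\le C_0+\frac M2\int_0^Nt^{-\nu}dt=C_0+\frac{MdL^\kappa}{2\kappa}.$$
For large $j$, this yields $M\ge\kappa c_1L^\nu$.

*2. Posterior median.* Apply lemmas 1 and 3 to the prior that keeps level $j$ and sets all other levels to zero. By independence, this leaves the estimators on level $j$ unchanged. It does not increase $D_{n_0}(w^j)$, which becomes the divergence for level $j$ alone.

Given the other observations on level $j$, the prior of a coefficient is a mixture of centred normal distributions. Under $w^j$, its own observation is independent of the others. We may therefore apply lemma 4 conditionally, then average and sum over $k$:
$$E\|\hat w_j^{(t)}-w_j^j\|_2^2\le C\{e^{T^2}Mt^{-\nu}+t^{-1/2}\|w^j\|_1+d\,T^{-4}t^{-1}\}.$$
Choose $T^2=1+(\kappa/2)\log(N/t)$. Then
$$\int_0^Ne^{T^2}t^{-\nu}dt=\frac{2e}\kappa N^\kappa,\qquad\int_0^NT^{-4}\,\frac{dt}t=\frac2\kappa.$$
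Hölder's inequality gives $\sqrt N\|w^j\|_1\le Rd\sqrt L$. Hence
$$c_1dL\le C_0+Cd\,(ML^\kappa+\sqrt L+1),$$
with $C$ depending only on $s$ and $R$. For large $L^\circ$ and large $j$, it follows that $M\ge cL^\nu$.

*3. Bayes Factor.* We may assume $M\le L$. Write $n=d^{2s+1}/u$ with $1/L\le u\le d$. For large $j$, these values of $n$ lie in $[n_0,N]$. Let $\lambda(u)$ be the threshold for $y$ in (5). The definition of $M$ gives
$$\sum_kr(\lambda(u),\theta_k)\le Mdu^{-\kappa}\qquad\text{whenever}\quad\sum_k|\theta_k|^p\le R^pdu^{-p/2}.\tag{15}$$

Use the numbers (7) and the windows (8), now with $\gamma=(p_0-p)/8$ and with $J_K$ extended to $[d^\gamma,\infty)$. For $x_1^\gamma\le u\le d$, taking $\theta=0$ in (15) gives $r(\lambda(u),0)\le Le^{-\kappa\gamma L}<r(2,0)$. So $y=2$ is killed for all such $u$.

Some window $J_i$ contains none of the $K$ numbers $v_l=d^{2s+1}\tau_{jl}^2$. Let $\sum'$ and $\sum''$ denote sums over the components below and above this window. Put $\Delta=\pi_{j0}-\sum'\pi_{jl}$. Condition (5) becomes
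$$\sum\nolimits'\pi_{jl}\{g(v_l/u,y)-1\}+\sum\nolimits''\pi_{jl}\,g(v_l/u,y)\le\Delta.\tag{16}$$

We have $g(x,2)\ge1+x/2$ for $x\le1$, and $g(x,2)\ge(2x)^{-1/2}$ for $x\ge1$. Apply (16) with $y=2$, at $u=x_i^\gamma$ if $i\ge1$ and at $u=x_{i+1}^\gamma$ if $i<K$. This gives $\Delta\ge0$ and
$$\sum\nolimits'\pi_{jl}v_l\le2\Delta x_i^\gamma,\qquad\sum\nolimits''\pi_{jl}v_l^{-1/2}\le\sqrt2\,\Delta e^{-\gamma x_i/2}.$$
The first sum is empty if $i=0$, and the second is empty if $i=K$.

Next, $g(x,y)-1\le xy^2$ when $xy^2\le1$, and always $g(x,y)\le x^{-1/2}e^{y^2/2}$. Each sum in (16) is therefore at most $\Delta/2$, and $y$ is killed, provided that
$$y^2\le\frac u{4x_i^\gamma}\qquad\text{and}\qquad y^2\le\gamma x_i-\log(8u).\tag{17}$$
The first condition is not needed when $i=0$.

Suppose that $i\ge1$. Take $u=x_i^{1/4+\gamma}$ and $a=x_i^{1/8}/2$. For large $L$, (17) gives $1\le a\le\lambda(u)$, and $m=\lfloor R^pd(a^2u)^{-p/2}\rfloor$ lies between 1 and $d$. Let $\theta$ have $m$ entries equal to $a$ and the rest zero. By (11) and (15),
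$$M\ge ca^{2-p}u^{\kappa-p/2}\ge c\,x_i^{(p_0-p)/4-\gamma}\ge ce^{\gamma L}.$$
This contradicts $M\le L$ for large $L$.

Hence $i=0$. Take $u=1/L$ and $\theta_k=\min(R,\sqrt\gamma)\sqrt L$ for all $k$. By (17), $1\le\theta_k\le\lambda(u)$. Now (11) and (15) give $M\ge\min(R^2,\gamma)L^\nu/3$. ∎

#### Proofs of corollaries 1 and 2

For $A\ge1$ and $K\ge1$, we have $\ell_K(x^A)\le A\ell_K(x)$. For order $K$, this gives $\bar L_n=O(\ell_K(n))$ and $\ell_K(N_j)\le(2s+2)L_j$. Since $L_j\to\infty$ and $n_0$ is arbitrary, corollary 1 follows from theorems 1 and 2.

The same theorems show that the rate $n^{-\nu}$ is attainable exactly when $(L_j)$ is bounded. Corollary 2 follows because $\log^*L_j=\max(0,\log^*2^j-K_j)$. ∎

#### Proof of theorem 3

By embedding, we may assume $p\le2$. Put $u_j=2^{(2s+1)j}/n$, and let $\lambda_j$ be the threshold in (5). From (10), (12) and $\min(\theta^2,b)\le|\theta|^pb^{1-p/2}$,
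$$n^\nu\mathcal R_n(\check w)\le C\sum_ju_j^\kappa\Big[\min\big\{1+\lambda_j^2,\ (1+\lambda_j^2)^{1-p/2}u_j^{-p/2}\big\}+e^{-\lambda_j^2/16}\Big].\tag{18}$$
Both priors below satisfy $E\|\omega_j\|_2^2\le2^{-2sj}$, so they live on $l_2$.

*Part 1.* Here
$$\lambda_j^2=2(1+u_j)\log\big(2\sqrt{1+1/u_j}\big).$$
The terms of (18) are $O\{u_j^\kappa(1+|\log u_j|)\}$ for $u_j\le1$, and $O(u_j^{p_0-p})$ for $u_j>1$. Their sum is bounded when $p>p_0$.

*Part 2.* Choose $A\ge2s+1$ with $1/A<p/2-\kappa$. On level $j$, put $x_i=\ell_{K-i}(2^j)$ for $0\le i\le K$. For $1\le i\le K$, set
$$v_i=x_i^A,\qquad\tau_{ji}^2=2^{-(2s+1)j}v_i,\qquad\pi_{ji}=\frac{v_i^{-16}}{2Ke^6}.$$
Then $\pi_{j0}\ge1/2$.

Let $u_j\ge1$ and $y^2\le16\log u_j$. If $v_i\le\sqrt{u_j}$, then $g(v_i/u_j,y)\le\exp(8u_j^{-1/2}\log u_j)\le e^6$. Otherwise $g(v_i/u_j,y)\le u_j^8\le v_i^{16}$. By (5), $y$ is killed. Thus $\lambda_j^2\ge16\log u_j$, and the exponential terms in (18) have a bounded sum.

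For any $j$, let $i\ge1$ be least with $u_j\le v_i$. It exists because $n\ge1$ and $A\ge2s+1$. Since $g(x,y)\ge(2x)^{-1/2}e^{y^2/4}$ for $x\ge1$, (5) gives
$$\lambda_j^2\le C(1+\log v_i+|\log u_j|),\qquad\log v_i\le Ax_{i-1}\le A\max\{\ell_K(2^j),u_j^{1/A}\}.$$
Put $L=\ell_K(n)$ and $t_j=Lu_j$. As $2^j\le n\max(1,u_j)$, we have $\ell_K(2^j)\le L+|\log u_j|$. Hence
$$1+\lambda_j^2\le CL(1+|\log t_j|+t_j^{1/A}).$$
The remaining terms of (18) are therefore at most $CL^\nu t_j^\kappa(1+|\log t_j|)$ for $t_j\le1$, and at most $CL^\nu t_j^{\kappa+1/A-p/2}$ for $t_j>1$. They sum to $O(L^\nu)$. ∎
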